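# How Much of the ICA Contrast Does Projection Pursuit Attain? Sharp Bounds without a Data Model

Claude

*Autonomous unpublished manuscript*

## Abstract

For whitened data in dimension $n$, independent component analysis (ICA) seeks the orthonormal basis of largest total negentropy. Projection pursuit with deflation builds a basis greedily. The two agree under the linear mixture model. We compare them for arbitrary whitened distributions, using exact expectations and assuming that each one-unit problem is solved globally, within a factor of two. In the worst case, deflation loses a factor $n$. We prove that it loses only $O(\log n)$ against the ICA optimum of the same data with any fixed proportion of Gaussian noise added, and that this order is sharp. We then introduce a pursuit algorithm that puts prices on directions. It reduces the loss against the same benchmark to a constant depending only on the noise level. For polynomial contrasts such as squared kurtosis, both results hold without noise. For every non-polynomial FastICA nonlinearity that is square integrable under the Gaussian law, the worst-case loss of deflation is exactly $n$. The main tool is a Bernstein-type inequality for negentropy.

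## 1 Introduction

There are two common ways of choosing a linear representation

$$s=Wx \tag{1}$$

of a whitened random vector $x\in\mathbb R^n$. Independent component analysis [5] chooses the whole matrix $W$ so that the components of $s$ have the least mutual information. Projection pursuit [9] chooses one row at a time, each as non-Gaussian as possible.

Hyvärinen [10] built the FastICA method on a combination of these principles. He stressed that the definition by mutual information needs no data model, and described it as "roughly equivalent" to the search for directions of maximal negentropy. His statistical analysis, however, assumes that $x$ is a linear mixture of independent sources. In feature extraction and exploratory analysis there is usually no such model. It is then unclear what the equivalence means: each extracted direction restricts all later ones, and an early choice might destroy almost everything that remains.

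Under the mixture model, deflation recovers the sources for kurtosis [6] and for a wide class of other indices [9, 18, 20]. The deflationary and symmetric estimators have been compared there in detail [13]. Greedy rank-one extraction is also known to be stable for tensors close to an orthogonally decomposable one [14]. For general tensors, the Eckart–Young theorem, which justifies the greedy method in principal component analysis, fails [12]. For unrestricted data we know of no earlier bound on the loss better than the trivial factor $n$.

In this paper we determine the order of this loss, at the population level and for globally solved one-unit problems. We first formulate the comparison (Section 2). We then show that deflation loses at most a logarithmic factor, both for polynomial contrasts and, against a noisy version of the data, for negentropy itself (Section 3). A new algorithm removes the logarithm (Section 4). Examples show that deflation does lose the logarithm, and that the noise cannot be omitted (Section 5). Section 6 concludes, and the proofs are in the Appendix.

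## 2 Contrast Functions without a Data Model

### 2.1 Negentropy and its approximations

Throughout, $x$ is whitened: $Ex=0$ and $Exx^T=I$. We write $\nu$ for an independent standardized Gaussian variable and $|\cdot|$ for the Euclidean norm. The letters $c,C$ denote positive absolute constants, which may change from line to line.

Let $\mathcal J$ denote negentropy, that is, relative entropy with respect to the Gaussian of the same mean and covariance. For a unit vector $w$, put $J(w)=\mathcal J(w^Tx)$. If $\mathcal J(x)<\infty$ and $u_1,\dots,u_n$ are orthonormal, the mutual information of the components is [5]

$$I(u_1^Tx,\dots,u_n^Tx)=\mathcal J(x)-\sum_{i=1}^nJ(u_i). \tag{2}$$

Thus ICA under the constraint of uncorrelatedness maximizes the last sum. Our approximation ratios concern this sum.

We also use the noisy data

$$x_\rho=\rho x+\sqrt{1-\rho^2}\,z,\qquad 0<\rho\le1, \tag{3}$$

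where $z$ is an independent standard Gaussian vector, and we put $J_\rho(w)=\mathcal J(w^Tx_\rho)$. By the data processing inequality, $J_\rho$ is nondecreasing in $\rho$.

The contrast functions of [10] are

$$J_G(w)=[EG(w^Tx)-EG(\nu)]^2. \tag{4}$$

Any nonnegative function $\Phi$ on the unit sphere will be called an *index*. It is *polynomial of order $p\ge1$* if it is a finite sum of squares of polynomials in $w$ of degree at most $p$. When the required moments exist, this covers squared kurtosis, sums of squared cumulants, and $J_G$ for polynomial $G$.

### 2.2 Joint optimization and deflation

The best total contrast of $m$ uncorrelated components is

$$\mathrm{OPT}_m(\Phi)=\sup\Big\{\sum_{i=1}^m\Phi(u_i):\ u_1,\dots,u_m\text{ orthonormal}\Big\}. \tag{5}$$

For an ordered orthonormal basis $v_1,\dots,v_n$, define

$$\lambda_k=\sup\{\Phi(w):\ |w|=1,\ w\perp v_1,\dots,v_{k-1}\}. \tag{6}$$

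The basis is a *deflation run* for $\Phi$ if $\Phi(v_k)=\lambda_k$ for all $k$. Our upper bounds are stated in terms of the $\lambda_k$ and hold for every basis. They therefore also cover approximate runs with $\Phi(v_k)\ge\lambda_k/2$, at the cost of a factor two. The trivial bound is $\mathrm{OPT}_m(\Phi)\le m\lambda_1$.

## 3 Analysis of deflation

### 3.1 Behavior of negentropy

Our first result assumes nothing about the distribution beyond whiteness.

**Theorem 1** *Let $x$ be whitened, let $0<\rho<1$, and define $\lambda_k$ by (6) with $\Phi=J$. Then for every $m\le n$,*

$$\mathrm{OPT}_m(J_\rho)\le\frac{C}{(1-\rho)^7}\,\log(2m)\sum_{k=1}^m\lambda_k. \tag{7}$$

So a single deflation run competes, for all $m$ at once, with the best $m$ components of the noisy data. The ambient dimension does not appear. If the data already contain noise, both sides can refer to the same data.

**Corollary 1** *Suppose that the whitened vector has the form $x=y+\sigma z$, where $\sigma>0$ and $z$ is standard Gaussian and independent of $y$. Then, with $C_\sigma$ depending only on $\sigma$,*

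$$\mathrm{OPT}_m(J)\le C_\sigma(\log 2m)^{36}\sum_{k=1}^m\lambda_k+\frac1m .$$

We have not tried to optimize the exponents 7 and 36.

### 3.2 Behavior of polynomial contrasts

For cumulant-based contrasts, no noise is needed.

**Theorem 2** *If $\Phi$ is polynomial of order $p$, then for every $m\le n$,*

$$\mathrm{OPT}_m(\Phi)\le4p^2\log_2(2m)\sum_{k=1}^m\lambda_k. \tag{8}$$

Taking $\Phi(w)=T(w,\dots,w)^2$ gives an approximate greedy principle for the orthogonal diagonalization of an arbitrary symmetric tensor $T$.

### 3.3 A Bernstein inequality for negentropy

Both theorems rest on one property: where the index is small on a whole subspace, it must also vary slowly there.

We call a function $q\ge0$ on the closed unit ball a *companion* of a bounded index $\Phi$, with constant $L\ge1$, if $q(0)=0$ and

$$q(w)^2\le|w|^2\,\Phi(w/|w|)\quad\text{for }w\ne0, \tag{9}$$

$$|q(w)-q(w')|\le L\sqrt M\,|w-w'|, \tag{10}$$

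where $M$ is the supremum of $\Phi$ over the unit vectors in the span of $w$ and $w'$.

**Theorem 3**

*(a) A polynomial index $\Phi$ of order $p$ has a companion with $L=p$ and $q^2=\Phi$ on the sphere.*

*(b) Let $x$ be whitened with $J$ bounded, and let $1/2\le\rho<1$. Then $J$ has a companion with $L=C(1-\rho)^{-3}$ such that*

$$J_\rho(u)\le\frac{4}{1-\rho}\,q(u)^2\quad\text{for all unit }u. \tag{11}$$

Part (a) is the classical Bernstein inequality. In part (b), a Lipschitz bound without the factor $\sqrt M$ would be elementary, but it would give no multiplicative comparison. To obtain that factor, we cut the data in each plane at a radius determined by $M$. The outer part has second moment $O(M)$. The inner part, after smoothing, has Hermite coefficients of size $O(\sqrt M)$, and these are trigonometric polynomials in the direction.

Theorems 1 and 2 follow by combining Theorem 3 with the next lemma.

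**Lemma 1** *Let $q$ be a companion of $\Phi$ with constant $L$, and let $u_1,\dots,u_m$ be orthonormal. Then*

$$\sum_{i=1}^mq(u_i)^2\le2L^2\Big(\sum_{j\ge0:\,2^j\le m}\sqrt{2^j\lambda_{2^j}}\Big)^2\le4L^2\log_2(2m)\sum_{k=1}^m\lambda_k. \tag{12}$$

For seminorms, dyadic estimates of this kind are classical in the comparison of 2-summing norms with Weyl numbers [16].

The middle term of (12) shows when the logarithm can occur. If $\lambda_k$ is comparable to $\lambda_1k^{-\alpha}$ with $\alpha\neq1$, the sum is geometric and the loss is bounded. The critical profile is $\lambda_k\approx\lambda_1/k$.

## 4 Pursuit algorithms with prices

### 4.1 Introduction

Deflation spends a whole direction on one component, although small parts of that direction might improve many later components. To account for this, we give directions a price.

For a positive definite matrix $\Gamma$ and a subspace $F$, the *priced one-unit problem* is to

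$$\text{maximize }\ \frac{\Phi(w)}{w^T\Gamma w}\ \text{ over unit vectors }w\in F. \tag{13}$$

A *solution* means a vector attaining at least half the supremum, together with its value of $\Phi$. For $\Gamma=I$ this is ordinary projection pursuit. In this section $n\ge2$, and indices are bounded and not identically zero.

### 4.2 Finding the prices

The first stage extracts an overcomplete set of directions. Directions that have been used become exponentially more expensive.

> **Stage 1.** Start with $S=0$. While $\operatorname{tr}e^S<n^2$, repeat for $t=1,2,\dots$:
>
> 1. Let $w_t$ solve (13) with $\Gamma=e^S$ and $F=\mathbb R^n$.
> 2. Let $\Lambda_t=\dfrac{2\Phi(w_t)}{w_t^Te^Sw_t}\,e^S$.
> 3. Replace $S$ by $S+w_tw_t^T$.
>
> Return all the $w_t$, and the matrix $\Lambda$ of least trace among the $\Lambda_t$.

This is a matrix version [1] of the packing method of Garg and Könemann [8]. Put $\mu=1/(4\log n)$.

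**Lemma 2** *Stage 1 stops after at most $4n\log n$ steps. Its output satisfies $\Phi(w)\le w^T\Lambda w$ for all unit $w$, and*

$$\mu\sum_tw_tw_t^T\preceq I,\qquad \mu\sum_t\Phi(w_t)\ge\frac{\operatorname{tr}\Lambda}{16},\qquad\operatorname{tr}\Lambda\le2n\sup\Phi. \tag{14}$$

### 4.3 Deflation with prices

The second stage produces an orthonormal basis.

> **Stage 2.** Given unit vectors $w_t$ and a positive definite $\Lambda$, let
> $$\Gamma=\Lambda+\mu\sum_t(w_t^T\Lambda w_t)\,w_tw_t^T. \tag{15}$$
> For $k=1,\dots,n$, let $v_k$ solve (13) on the orthogonal complement of $v_1,\dots,v_{k-1}$.

The matrix (15) is chosen so that the total price paid bounds the damage done to the $w_t$ by projecting out the selected directions.

**Lemma 3** *Suppose that $\Phi(w)\le w^T\Lambda w$ on the sphere, that $\mu\sum_tw_tw_t^T\preceq I$, and that $q$ is a companion of $\Phi$ with constant $L$. Put $A=\mu\sum_tq(w_t)^2$. Then Stage 2 gives*

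$$\sum_{k=1}^n\Phi(v_k)\ge\frac{A^2}{256\,L^2\operatorname{tr}\Lambda}. \tag{16}$$

The averaging in its proof is in the spirit of Dvoretzky and Rogers [7]. The algorithm never needs to compute $q$.

For a polynomial index we run the two stages once. For negentropy we run them at $O(\log\log 4n)$ noise levels and keep the best basis, as specified in Appendix A.6.

**Theorem 4**

*(a) Let $\Phi$ be polynomial of order $p$. From $O(n\log n)$ priced one-unit problems one obtains an orthonormal basis $v_1,\dots,v_n$ and a matrix $\Lambda$ such that $\Phi(w)\le w^T\Lambda w$ on the sphere and*

$$\mathrm{OPT}_n(\Phi)\le\operatorname{tr}\Lambda\le Cp^2\sum_k\Phi(v_k).$$

*(b) Let $x$ be whitened and non-Gaussian, with $J$ bounded, and let $0<\rho<1$. From $O(n\log n\log\log4n)$ priced one-unit problems and evaluations for the indices $J_r$, $\rho\le r\le1$, one obtains an orthonormal basis and a matrix $\Lambda$ such that $J_\rho(w)\le w^T\Lambda w$ on the sphere and*

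$$\mathrm{OPT}_n(J_\rho)\le\operatorname{tr}\Lambda\le\frac{C}{(1-\rho)^8}\sum_kJ(v_k).$$

The index $J$ is bounded whenever $\mathcal J(x)<\infty$.

### 4.4 Properties of the algorithm

- The guarantee does not depend on the dimension or on the distribution.
- The matrix $\Lambda$ is a certificate. It bounds the benchmark index, $\Phi$ or $J_\rho$, in every direction.
- The same guarantee holds against overcomplete representations. If unit vectors $u_i$ and weights $c_i\ge0$ satisfy $\sum_ic_iu_iu_i^T\preceq I$, then their weighted benchmark contrast is at most $\operatorname{tr}\Lambda$.
- The result is a reduction of the multi-unit problem to one-unit problems. We do not claim that the fixed-point iteration of [10], or any polynomial-time method, solves (13) for all data.

## 5 Examples and sharpness

For a deflation run, write $D(\Phi)=\sum_{k=1}^n\Phi(v_k)$.

**Theorem 5** *Let $n\ge4$. In each of the following cases there is a whitened $x\in\mathbb R^n$ with a smooth density for which deflation runs exist, and every run has $D>0$ and satisfies the stated inequality.*

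*(a) For any polynomial $G$ of degree $p\ge3$:* $\ \mathrm{OPT}_n(J_G)\ge c\,2^{-p}\log n\cdot D(J_G)$.

*(b) For any $0<\rho<1$:* $\ \mathrm{OPT}_n(J_\rho)\ge c\,\rho^6\log n\cdot D(J)$.

*(c) For any $\varepsilon>0$, and for $\Phi=J$ or $\Phi=J_G$ with $G$ continuous, non-polynomial and $EG(\nu)^2<\infty$:* $\ \mathrm{OPT}_n(\Phi)\ge(n-\varepsilon)D(\Phi)$.

All the examples are small perturbations of the Gaussian law. In (a) and (b), the coordinates are arranged like Haar wavelets, and their contrasts follow the critical profile. Deflation collects one unit of contrast at each of about $\log n$ scales. Another basis combines all scales in each component and collects the order of $\log^2n$ units.

Theorems 2 and 5 together classify the continuous, Gaussian square-integrable nonlinearities in (4). The worst-case ratio $\mathrm{OPT}_n/D$ has order $\log n$ if $G$ is a polynomial of degree at least three. It equals $n$ if $G$ is not a polynomial, which includes both robust choices in [10], $\log\cosh u$ and $-\exp(-u^2/2)$.

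## 6 Conclusions

We compared ICA with projection pursuit for whitened data that follow no generative model, assuming globally solved one-unit problems. For exact negentropy, the two can differ by the full factor $n$. Against the optimum for a fixed level of added noise, the worst-case loss of deflation has order exactly $\log n$, and pursuit with prices makes the loss independent of the dimension. For cumulant contrasts, the same holds without noise. Our constants are large, and their best dependence on the noise level remains open.

## A Appendix: Proofs

### A.1 Notation and standard facts

Let $\gamma$ be the standard Gaussian law on $\mathbb R$, with density $\varphi$ and orthonormal Hermite polynomials $h_k$. Put

$$\psi(f)=f\log f-f+1,\qquad \mathrm{KL}(f\gamma)=\int\psi(f)\,d\gamma .$$

For a standardized variable, KL of its law is its negentropy. Let $\mathcal W$ be the quadratic Wasserstein distance between measures of equal mass. Adding couplings shows that $\mathcal W^2$ is subadditive under sums of measures.

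We use three classical results.

- *Talagrand's inequality* [19]: $\mathcal W(\pi,\gamma)^2\le2\,\mathrm{KL}(\pi)$ for every probability measure $\pi$.
- *Mehler's formulas* [2]: $Eh_k(tu+\sqrt{1-t^2}\,\nu)=t^kh_k(u)$ for $0\le t\le1$, and for $0<s<1$,
$$\sum_{k\ge0}s^kh_k(u)^2=(1-s^2)^{-1/2}\exp\frac{su^2}{1+s}.$$
- *The Bernstein–Szegő inequality* [4]: a real trigonometric polynomial $g$ of degree at most $k$ satisfies $g'^2+k^2g^2\le k^2\|g\|_\infty^2$.

The identity $\psi(1+t)=t^2\int_0^1\frac{1-\tau}{1+\tau t}\,d\tau$ gives

$$(f-1)^2\le4\psi(f)\ \ (f\le2),\qquad f-1\le4\psi(f)\ \ (f>2),\qquad\psi(f)\le8\,\psi\Big(\frac{1+f}2\Big). \tag{17}$$

Finally, integrate the inequality $gf\le\psi(f)+e^g-1$ against $\gamma$, with $g(u)=au^2\mathbf 1_{|u|>r}$, and use $P(|\nu|>t)\le e^{-t^2/2}$. For standardized $y$ and $0<a\le1/4$ this yields

$$a\,E[y^2;\,|y|>r]\le\mathcal J(y)+2e^{-(1-2a)r^2/2}. \tag{18}$$

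### A.2 Proof of Theorem 3

**Part (a).** Write $\Phi=|f|^2$, where $f$ is a vector of polynomials, and put $q(w)=|w|\,|f(w/|w|)|$. Then (9) is an equality.

Consider a plane on which $\Phi\le M$, with polar coordinates $(r,\theta)$. For a unit vector $e$, the function $g(\theta)=e^Tf$ on the unit circle is a trigonometric polynomial of degree at most $p$, bounded by $\sqrt M$. The squared gradient of $rg(\theta)$ is $g^2+g'^2\le p^2M$. Taking the supremum over $e$ gives (10). On a line, (10) is immediate.

**Part (b).** Put $s=\sqrt\rho$ and $\delta=1-s$, so that $s\ge1/2$ and $\delta\ge(1-\rho)/2$. For $|w|\le s$ define

$$Y_w=w^Tx+\sqrt{1-|w|^2}\,\nu,\qquad\pi_w=\tfrac12\big(\mathrm{law}(Y_w)+\gamma\big).$$

For $|w|\le1$ let $q(w)=\mathcal W(\pi_{sw},\gamma)$. Clearly $q(0)=0$.

*Proof of (9).* Let $u=w/|w|$. Couple $u^Tx$ optimally with a standard Gaussian variable, multiply both by $s|w|$, and add the same noise to both. By subadditivity and Talagrand's inequality,

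$$q(w)^2\le\tfrac12|w|^2\,\mathcal W(\mathrm{law}(u^Tx),\gamma)^2\le|w|^2J(u).$$

*Proof of (11).* Apply the channel $y\mapsto sy+\sqrt{1-s^2}\,\nu$ to an optimal coupling of $\pi_{su}$ and $\gamma$. For inputs $y,y'$, the outputs have relative entropy $s^2(y-y')^2/(2(1-\rho))$. Joint convexity of relative entropy gives

$$\mathrm{KL}\Big(\tfrac12\big(\mathrm{law}(u^Tx_\rho)+\gamma\big)\Big)\le\frac{q(u)^2}{2(1-\rho)}.$$

The last inequality in (17) now gives (11).

*Proof of (10).* Let $X$ be the projection of $x$ on a subspace of dimension one or two on which $J\le M$. We may assume $M>0$, since the case $M=0$ follows by a limit. By the triangle inequality, it suffices to prove

$$\mathcal W(\pi_w,\pi_{w'})^2\le C\delta^{-6}M|w-w'|^2 \tag{19}$$

for $w,w'$ in this subspace with $|w|,|w'|\le s$.

On this ball, $\sqrt{1-|w|^2}$ is $\delta^{-1/2}$-Lipschitz. Hence, for any event $\Omega'$ determined by $X$,

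$$E[(Y_w-Y_{w'})^2;\,\Omega']\le|w-w'|^2\,E[\,|X|^2+\delta^{-1};\,\Omega']. \tag{20}$$

Taking the whole probability space proves (19) if $M\ge1/e$. So assume $M<1/e$, and put

$$R^2=(1+1/s)\log(1/M),\qquad\Omega=\{|X|\le R\}.$$

Note that $R^2\ge(2+\delta)\log(1/M)\ge2$.

*Step 1: the outer part.* Apply (18) with $a=\delta/16$ and $r^2=(1-\delta/8)R^2$. Since $(1-\delta/8)^2(1+\delta/2)\ge1$, the exponential in (18) is at most $M$. Thus, for every unit $\theta$ in the subspace,

$$E[(\theta^TX)^2;\,|\theta^TX|>r]\le48M/\delta.$$

Choose at most $C\delta^{-1/2}$ unit vectors such that every point $X$ of the subspace satisfies $(\theta^TX)^2\ge(1-\delta/8)|X|^2$ for one of them. Summing over these vectors gives

$$P(\Omega^c)\le E[\,|X|^2;\,\Omega^c]\le C\delta^{-3/2}M. \tag{21}$$

*Step 2: Hermite coefficients of the inner part.* For a signed measure $\xi$ with all moments, put

$$\|\xi\|_s^2=\sum_{k\ge0}s^k\Big(\int h_k\,d\xi\Big)^2.$$

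Then $\|g\gamma\|_s\le\|g\|_{L^2(\gamma)}$. If $\xi$ is supported in $[-R,R]$ and has total variation norm $V$, then Minkowski's inequality, Mehler's formula and the choice of $R$ give

$$\|\xi\|_s\le V\delta^{-1/4}M^{-1/2}.$$

Fix a unit $\theta$ and let $f\gamma$ be the law of $\theta^TX$. Let $\xi_\theta$ and $\xi'$ be the distributions of $\theta^TX$ restricted to the events $\Omega$ and $\Omega^c\cap\{|\theta^TX|\le R\}$, respectively. Then

$$\xi_\theta-\gamma=\Big[(f-1)\mathbf 1_{f\le2,\,|u|\le R}-\mathbf 1_{|u|>R}\Big]\gamma+\Big[(f-1)\mathbf 1_{f>2,\,|u|\le R}\,\gamma-\xi'\Big].$$

By (17), the first bracket has squared $L^2(\gamma)$ norm at most $4M+e^{-R^2/2}\le5M$. The second bracket is supported in $[-R,R]$. By (17) and (21), its total variation is at most $C\delta^{-3/2}M$. Therefore

$$\|\xi_\theta-\gamma\|_s\le\beta:=C\delta^{-7/4}\sqrt M. \tag{22}$$

*Step 3: dependence on the direction.* Put $a_k(w)=E[h_k(Y_w);\,\Omega]$. By Mehler's formula,

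$$a_k(t\theta)=t^k\int h_k\,d\xi_\theta=t^kE[h_k(\theta^TX);\,\Omega].$$

The event $\Omega$ does not depend on $\theta$. So the last expectation is a trigonometric polynomial of degree at most $k$ in the angle of $\theta$. For $k\ge1$ it is bounded by $s^{-k/2}\beta$, by (22).

We bound the radial derivative directly and the angular derivative by Bernstein's inequality; in dimension one only the former occurs. For $|w|\le s$ this gives

$$|\nabla a_k(w)|\le\sqrt2\,k\,s^{k-1}s^{-k/2}\beta\le\sqrt8\,k\,s^{k/2}\beta.$$

With $d_k=a_k(w')-a_k(w)$, it follows that

$$\sum_{k\ge1}\frac{d_k^2}{k}\le8\beta^2|w-w'|^2\sum_{k\ge1}ks^k\le C\delta^{-11/2}M|w-w'|^2. \tag{23}$$

*Step 4: transport.* Let $f_0\gamma$ be the sum of $\gamma$ and the distribution of $Y_w$ restricted to $\Omega$. Define $f_1\gamma$ in the same way from $w'$. These measures have equal mass. The functions $f_0,f_1$ are continuous, at least 1, and in $L^2(\gamma)$, and

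$$f_1-f_0=\sum_{k\ge1}d_kh_k.$$

We use the standard comparison of $\mathcal W$ with a negative Sobolev norm (see [15]). Let $f_\tau=(1-\tau)f_0+\tau f_1$, and let $F_\tau$ and $Q_\tau$ be the distribution and quantile functions of $f_\tau\gamma$. Differentiating $F_\tau(Q_\tau(t))=t$ in $\tau$ gives

$$\int(\partial_\tau Q_\tau)^2\,dt=\int\frac{(F_1-F_0)^2}{f_\tau\varphi}\,du\le\int\frac{(F_1-F_0)^2}{\varphi}\,du=\sum_{k\ge1}\frac{d_k^2}k .$$

The last equality holds because $F_1-F_0=-\varphi\sum_kd_kh_{k-1}/\sqrt k$. Since $\mathcal W$ is the $L^2$ distance between quantile functions, $\mathcal W(f_0\gamma,f_1\gamma)^2$ is bounded by (23).

The remaining parts of $2\pi_w$ and $2\pi_{w'}$ are the distributions of $Y_w$ and $Y_{w'}$ restricted to $\Omega^c$. By (20) and (21), their squared distance is at most $C\delta^{-5/2}M|w-w'|^2$. Adding the two bounds proves (19). ∎

### A.3 Proofs of Lemma 1 and Theorems 1 and 2

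Let $P_k$ be the projection on the orthogonal complement of $v_1,\dots,v_{k-1}$, so that $P_1=I$. Choose $\ell$ with $2^\ell\le m<2^{\ell+1}$. For a unit vector $u$, both $P_{2^j}u$ and $P_{2^{j+1}}u$ lie in a subspace on which $\Phi\le\lambda_{2^j}$. By (9) and (10),

$$q(u)\le L\sum_{j<\ell}\sqrt{\lambda_{2^j}}\;|(P_{2^j}-P_{2^{j+1}})u|+\sqrt{\lambda_{2^\ell}}.$$

The projection $P_{2^j}-P_{2^{j+1}}$ has rank $2^j$, so $\sum_i|(P_{2^j}-P_{2^{j+1}})u_i|^2\le2^j$. Minkowski's inequality gives

$$\Big(\sum_{i=1}^mq(u_i)^2\Big)^{1/2}\le L\sum_{j<\ell}\sqrt{2^j\lambda_{2^j}}+\sqrt{m\lambda_{2^\ell}}\le\sqrt2\,L\sum_{j\le\ell}\sqrt{2^j\lambda_{2^j}}.$$

This is the first inequality in (12). The $\lambda_k$ are nonincreasing, so $\sum_{j\le\ell}2^j\lambda_{2^j}\le2\sum_{k\le m}\lambda_k$. The Cauchy–Schwarz inequality, with $\ell+1\le\log_2(2m)$, gives the second inequality.

Theorem 2 now follows from Theorem 3(a).

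Theorem 1 is trivial if $\lambda_1=\infty$. Otherwise $J$ is bounded, and for $\rho\ge1/2$ the theorem follows from (11) and (12). Smaller values of $\rho$ are covered by monotonicity. ∎

### A.4 Proof of Corollary 1

In this subsection, constants may depend on $\sigma$. Let $Y=y_0+\sigma\nu$ be a standardized variable with density $p$, and let

$$\mathcal I(Y)=\int(p'/p+u)^2p\,du$$

be its relative Fisher information. We claim that for every integer $\ell\ge1$,

$$\mathcal I(Y)\le C\ell^5\big(\mathcal J(Y)+e^{-\ell}\big). \tag{24}$$

Estimates of this type for Gaussian mixtures go back to [11]. We give a direct proof.

We first recall a bound on the score (cf. [11, 17]). With $Z=(u-y_0)/\sigma$, we have $\sigma p'(u)/p(u)=-E[Z\mid Y=u]$. Two applications of Jensen's inequality give

$$e^{(\sigma p'/p)^2/2}\le E[e^{Z^2/2}\mid Y=u]=\frac1{Ee^{-Z^2/2}}\le e^{(1+u^2)/(2\sigma^2)}.$$

Thus $|p'/p|\le C(1+|u|)$. By (18) with $a=1/4$, the region $|u|>2\sqrt\ell$ contributes at most $C(\mathcal J(Y)+e^{-\ell})$ to $\mathcal I(Y)$.

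For $|u|\le2\sqrt\ell$, put $f=p-\varphi$. Then

$$(p'/p+u)^2p\le C\,\frac{f'^2+\ell f^2}{p+\varphi}. \tag{25}$$

Indeed, where $p\le\varphi/2$ we use the score bound and $p\le3f^2/(p+\varphi)$. Elsewhere we use $p'+up=f'+uf$ and $p\ge(p+\varphi)/3$.

Divide this region into intervals $\Delta$ of length $\ell^{-1/2}$. We have $\|f^{(k)}\|_\infty\le2\sigma^{-k-1}\sqrt{k!}$. So on each $\Delta$, a Taylor polynomial $Q$ of $f$ of degree $\ell$ satisfies $|f-Q|+|f'-Q'|\le Ce^{-2\ell}$. Markov's inequality in $L^2$ [4] states that

$$\int_\Delta Q'^2\le C\ell^4|\Delta|^{-2}\int_\Delta Q^2.$$

Hence

$$\int_\Delta f'^2\le C\ell^5\Big(\int_\Delta f^2+|\Delta|e^{-4\ell}\Big).$$

The weight $1/(p+\varphi)$ is at most $3e^{2\ell}$. By the score bound, it varies by a bounded factor on each $\Delta$. Moreover,

$$\int\frac{f^2}{p+\varphi}\le2\int(\sqrt p-\sqrt\varphi)^2\le2\mathcal J(Y).$$

Integrating (25) and summing over the intervals proves (24).

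Now fix a unit $u$ and put $Y_t=u^Tx_{e^{-t}}$. Each $Y_t$ has the form considered above, and de Bruijn's identity [2] states that $\frac d{dt}\mathcal J(Y_t)=-\mathcal I(Y_t)$. Take $C\ge1$ in (24), and let $t=1/(2C\ell^5)$ and $\rho=e^{-t}$. Gronwall's inequality gives

$$J(u)\le2J_\rho(u)+e^{-\ell}.$$

Choose $\ell=\lceil2\log2m\rceil$, sum over $m$ orthonormal vectors, and apply Theorem 1 with $1-\rho\ge t/2$. ∎

### A.5 Proofs of Lemmas 2 and 3

**Lemma 2.** Since $w_t$ attains half the supremum in (13), every $\Lambda_t$ satisfies $\Phi(w)\le w^T\Lambda_tw$ on the sphere. Put $B=\operatorname{tr}\Lambda$. The first step gives $B\le2n\sup\Phi$.

Before each step, $\|S\|<2\log n$. Hence at all times $\|S\|\le2\log n+1\le4\log n$. This proves the first inequality in (14). It also bounds the number of steps, which equals $\operatorname{tr}S$.

The Golden–Thompson inequality [3] states that $\operatorname{tr}e^{S+S'}\le\operatorname{tr}(e^Se^{S'})$ for symmetric matrices. It gives

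$$\frac{\operatorname{tr}e^{S+w_tw_t^T}}{\operatorname{tr}e^S}\le1+(e-1)\frac{w_t^Te^Sw_t}{\operatorname{tr}e^S}=1+(e-1)\frac{2\Phi(w_t)}{\operatorname{tr}\Lambda_t}\le e^{4\Phi(w_t)/B}.$$

The trace grows from $n$ to at least $n^2$. Therefore $\sum_t\Phi(w_t)\ge(B/4)\log n$, which is the second inequality in (14). ∎

**Lemma 3.** Put $B=\operatorname{tr}\Lambda$. The hypotheses and (9) give $A\le B\le\operatorname{tr}\Gamma\le2B$. We may assume $A>0$.

Let $P$ be the projection on the span of $v_1,\dots,v_{k-1}$. The price paid before step $k$ is

$$\kappa=\operatorname{tr}P\Gamma=\sum_{j<k}v_j^T\Gamma v_j.$$

Write a unit vector as $w=a+b$, with $a=Pw$. We claim that

$$q(w)\le q(b)+2L\big(a^T\Lambda a+|a|^2\,w^T\Lambda w\big)^{1/2}. \tag{26}$$

If $a=0$, this is trivial. If $|a|^2>1/2$, it follows from $q(w)^2\le w^T\Lambda w$. In the remaining case, $\Phi$ is bounded on the plane of $a$ and $b$ by the trace of $\Lambda$ on that plane. Then (10) gives

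$$|q(w)-q(b)|^2\le L^2\Big(a^T\Lambda a+\frac{|a|^2}{|b|^2}\,b^T\Lambda b\Big)\le L^2\big(3a^T\Lambda a+4|a|^2w^T\Lambda w\big).$$

Here we used $b^T\Lambda b\le2w^T\Lambda w+2a^T\Lambda a$ and $|a|^2/|b|^2\le\min(1,2|a|^2)$. This proves (26).

Apply (26) to $w_t=a_t+b_t$. By (15),

$$\mu\sum_t\big(a_t^T\Lambda a_t+|a_t|^2w_t^T\Lambda w_t\big)\le\operatorname{tr}P\Lambda+\operatorname{tr}P(\Gamma-\Lambda)=\kappa.$$

Suppose that $\kappa\le A/(16L^2)$. Minkowski's inequality then yields

$$\mu\sum_tq(b_t)^2\ge(\sqrt A-2L\sqrt\kappa)^2\ge A/4.$$

On the other hand, $\mu\sum_tb_t^T\Gamma b_t\le\operatorname{tr}\Gamma\le2B$. So some $b_t\ne0$ has $q(b_t)^2\ge\frac A{8B}\,b_t^T\Gamma b_t$.

The vector $b_t/|b_t|$ is admissible at step $k$. By (9), its ratio in (13) is at least $A/(8B)$. Consequently,

$$\Phi(v_k)\ge\frac A{16B}\,v_k^T\Gamma v_k.$$

Sum this inequality up to and including the first step after which the price paid exceeds $A/(16L^2)$. Such a step exists because $\operatorname{tr}\Gamma\ge A$. This gives (16). ∎

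### A.6 Proof of Theorem 4

In both parts, the bound on $\mathrm{OPT}_n$ follows by summing $w^T\Lambda w$ over an orthonormal basis.

**Part (a).** Run Stage 1, and then Stage 2 on its output. With the companion of Theorem 3(a), Lemma 2 gives $A\ge\operatorname{tr}\Lambda/16$. By Lemma 3,

$$\operatorname{tr}\Lambda\le2^{16}p^2\sum_k\Phi(v_k).$$

**Part (b).** By monotonicity we may assume $\rho\ge1/2$. Put

$$\eta=1-\rho,\qquad r_j=1-2^{-j}\eta,\qquad K=\lceil\log_2\log_24n\rceil.$$

The algorithm is as follows.

1. For $j=0,\dots,K$, run Stage 1 with the index $J_{r_j}$. Call the resulting matrix $\Lambda^{(j)}$ and its trace $B_j$.
2. For $j=0,\dots,K-1$, run Stage 2 with the index $J_{r_{j+1}}$, the matrix $\Lambda^{(j+1)}$, and the vectors $w_t$ from level $j$.
3. Also perform an ordinary deflation for $J$, solving each step within a factor of two.
4. Return $\Lambda=\Lambda^{(0)}$, and the basis with the largest value $V=\sum_kJ(v_k)$ among those found.

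None of these indices vanishes identically, since $x_r$ is non-Gaussian whenever $x$ is. The number of one-unit problems and evaluations is $O(Kn\log n)$.

Apply Theorem 3(b) to the data $x_{r_{j+1}}$ with parameter $r_j/r_{j+1}$. This parameter lies between $1/2$ and $1-\eta_j$, where $\eta_j=2^{-j-1}\eta$. We obtain a companion $q$ of $J_{r_{j+1}}$ with $L\le C\eta_j^{-3}$ and $q^2\ge\eta_jJ_{r_j}/4$ on the sphere.

By Lemma 2, the vectors from level $j$ have $A\ge\eta_jB_j/64$. Since $J\ge J_{r_{j+1}}$, Lemma 3 gives

$$V\ge c\,\eta_j^8\,B_j^2/B_{j+1}.$$

In terms of $b_j=B_j/V$, this reads

$$b_j\le\big(C\eta_j^{-8}\,b_{j+1}\big)^{1/2}.$$

Step 3 ensures $V\ge\frac12\sup J$, so $b_K\le4n$ by (14). Iterating,

$$b_0\le(4n)^{2^{-K}}\prod_{j<K}\big(C\,2^{8(j+1)}\eta^{-8}\big)^{2^{-j-1}}\le C'\eta^{-8}.$$

The last step uses $(4n)^{2^{-K}}\le2$ and $\sum_{j\ge0}(j+1)2^{-j-1}=2$. ∎

### A.7 Proof of Theorem 5

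**From polynomials to distributions.** Let $f$ be a homogeneous polynomial of degree $p\ge3$ on $\mathbb R^n$. Write $f(w)=\sum_lc_l(a_l^Tw)^p$ with unit vectors $a_l$, and put $H(z)=\sum_lc_lh_p(a_l^Tz)$. For a standard Gaussian vector $z$ and a unit $w$, Mehler's formula gives

$$E[H(z)\mid w^Tz]=f(w)\,h_p(w^Tz).$$

In Gaussian $L^2$, the function $H$ is orthogonal to the polynomials of degree at most two. These form a finite-dimensional space, so $H$ is an $L^2$ limit of smooth, compactly supported functions $H_j$ with the same orthogonality. For small $t>0$, the function $1+tH_j$ is therefore the density, relative to the Gaussian law, of a whitened vector $x$. The indices of this vector are continuous, so deflation runs exist.

Let first $t\to0$ and then $j\to\infty$. Conditional expectation is a contraction in $L^2$, and $\psi(1+tg)=t^2g^2/2+O(t^3)$ for bounded $g$. Hence, uniformly on the sphere,

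$$t^{-2}J\to\tfrac12f^2,\qquad t^{-2}J_\rho\to\tfrac12\rho^{2p}f^2,\qquad t^{-2}J_G\to g_p^2f^2, \tag{27}$$

where $g_p=E[G(\nu)h_p(\nu)]$.

Suppose that indices converge uniformly to a continuous limit. Then their optima converge. Moreover, every limit point of their deflation runs is a deflation run for the limit, because a unit vector orthogonal to the first $k-1$ limiting directions is a limit of admissible unit vectors. By compactness of the orthogonal group, it thus suffices to find limiting indices for which *every* run is poor.

**Parts (a) and (b).** Let $N=2^d$ be the largest power of two with $2N\le n$. For $0\le s<d$, divide $\{1,\dots,N\}$ into $2^s$ equal intervals, said to be of level $s$. For such an interval $I$, let $\epsilon_I$ equal $1$ on its left half, $-1$ on its right half, and $0$ elsewhere.

Name $2N$ of the coordinates of $w$ as follows: $\alpha_I$ for the $N-1$ intervals, one further coordinate $\alpha_0$, and $\beta_1,\dots,\beta_N$. Define

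$$f(w)=\sum_I2^{-s(I)/2}\alpha_I^p+\frac1{\sqrt N}\sum_i\beta_i^p+\frac1{20}\sum_I2^{-s(I)/2}\alpha_I\sum_i\epsilon_I(i)\beta_i^{p-1}, \tag{28}$$

where $s(I)$ is the level of $I$.

Suppose that a run for $f^2$ has so far selected only axes of coordinates $\alpha_I$, and let $s$ be the least level that still has an unselected interval. For an admissible unit $w$, put $b=\sum_i\beta_i^2$. Bounding the three sums in turn gives

$$|f(w)|\le2^{-s/2}\Big(1-b+\frac b{\sqrt2}+\frac{b}{20(1-2^{-1/2})}\Big)\le2^{-s/2}\Big(1-\frac b{10}\Big).$$

The value $2^{-s/2}$ is attained on the unselected axes of level $s$. It is attained nowhere else, because equality forces $b=0$, and $p>2$.

By induction, every run selects all the axes $\alpha_I$, level by level. After that, $f=N^{-1/2}\sum_i\beta_i^p$ on the remaining subspace, and the run selects the axes $\beta_i$. Thus every run has

$$D(f^2)=\sum_{s<d}2^s2^{-s}+1=d+1.$$

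For $i=1,\dots,N$, define $u_i$ by

$$\beta_i=\frac1{\sqrt2},\qquad\alpha_0=\frac1{\sqrt{2N}},\qquad\alpha_I=\epsilon_I(i)\sqrt{\frac{2^{s(I)}}{2N}},$$

with all other coordinates zero. These vectors are orthonormal, because the Haar matrix is orthogonal. Each $i$ belongs to one interval of each level, so

$$2^{p/2}\sqrt N\,f(u_i)\ge-\sum_{s<d}(2^s/N)^{(p-1)/2}+1+\frac d{20}\ge\frac d{20}.$$

Hence $\mathrm{OPT}_n(f^2)\ge2^{-p}d^2/400$, and the ratio to $D(f^2)$ is at least $c\,2^{-p}\log n$. Now (27) proves (a), since $g_p\ne0$ for a polynomial of degree $p$. With $p=3$ it proves (b).

**Part (c).** If $G$ is not a polynomial, then $g_p\ne0$ for infinitely many $p$ of some fixed parity. For $\Phi=J$, use all even $p\ge4$.

Let $a=(1,\dots,1)^T/\sqrt n$. Choose a continuous function $f_0$ of that parity on the sphere, supported in disjoint caps around $\pm a,\pm e_1,\dots,\pm e_n$. Take the caps so small that they miss the hyperplane $a^\perp$. Arrange that $|f_0(e_i)|=1$ for all $i$, and that $|f_0|$ has maximum $1+\varepsilon'$, attained only at $\pm a$.

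Every run for $f_0^2$ selects $\pm a$ first and then finds only zeros. Thus

$$D(f_0^2)=(1+\varepsilon')^2,\qquad\mathrm{OPT}_n(f_0^2)\ge n.$$

By the Weierstrass theorem, $f_0$ is a uniform limit of polynomials of the chosen parity. Multiplying their terms by powers of $|w|^2$ makes them homogeneous of any sufficiently large degree of that parity, without changing them on the sphere. By (27) and a diagonal argument, $f_0^2$ is a uniform limit of positive multiples of indices $\Phi$ of whitened distributions with smooth densities. Taking $\varepsilon'$ small proves (c). ∎
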